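\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}
\def\Eh{\widehat{\mathbb{E}}}
\def\trans{^{\sf T}}
\def\Xs{\mathcal{X}}
\def\Ds{\mathcal{D}}
\def\Ms{\mathcal{M}}
\def\subOR{_{\sf OR}}
\def\subDR{_{\sf DR}}
\def\subPAD{_{\sf PAD}}
\def\subNAD{_{\sf NAD}}

\begin{document}

\title{Efficiency Limit of Site-wise Doubly Robust Estimators under a Wrong Propensity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The standard doubly robust (DR) estimator of a mean under covariate shift stays consistent when the data come from many sites and, at each site, either the fitted propensity score (PS) or the fitted outcome regression (OR) is correct. The PAD estimator of Lyu and Liu (2023) lowers the variance of DR under a wrong PS and a correct OR. We determine how much variance any estimator can remove without losing site-wise robustness. We assume bounded covariates, overlap and a fixed number $k$ of units per site, and we evaluate variances where the sites share an outcome law with the mean and variance of a canonical generalized linear model. The answer is a local asymptotic minimax bound governed by a R\'enyi divergence of order two. When all sites are alike, the excess variance of DR over the OR estimator can be multiplied by $\rho^{k-1}$ and by no smaller factor. Here $\rho=\EE\{1+\chi^2(X)\}^{-1}$, and $\chi^2(x)$ is the chi-square divergence of the fitted PS from the true PS. In particular, no reduction is possible when $k=1$. We attain the bound with a {\bf N}eighbor {\bf A}ugmented {\bf D}oubly robust (NAD) estimator, which reweights each residual by a likelihood ratio of the other labels at its site. We also show that PAD loses site-wise robustness whenever it reduces the variance, and we find its smallest variance over all fixed bases when the true density ratio is not linear.
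\end{abstract}

\section{Introduction}

\subsection{Background}

A doubly robust (DR) estimator combines a propensity score (PS) model with an outcome regression (OR) model, and it is consistent if one of them is correct \citep{robins1994}. When the OR model is the correct one, the PS weights typically just add noise. \citet{lyu2023} asked whether some of this noise can be removed while keeping double robustness. Their propensity score augmented doubly robust (PAD) estimator does so by adding a centered linear combination of basis functions to the weights. They gave no lower bound on the variance, and they left the best choice of basis open.

A lower bound depends on how much robustness is to be kept. The bias of the standard DR estimator is an average of products of the two model errors. It therefore vanishes even if the fitted PS is right in one part of the population and the fitted OR is right in the rest. For example, the PS may describe some hospitals or employers and the OR the others, and the analyst need not know which. PAD uses evidence against the PS from the whole sample to change the weights of every unit, so it relies on the same model being right everywhere. We ask how much variance reduction is possible without this reliance.

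\subsection{Problem Setup}\label{sec:setup}

There are $K$ independent sites with $k$ units each, and $M=Kk$. Throughout, $k\geq1$ is fixed and $K\to\infty$. A unit has covariates $X\in\mathbb{R}^d$, including an intercept, an outcome $Y$ and a label $\Delta$. The outcome is observed for source units ($\Delta=1$) and missing for target units ($\Delta=0$).

Each site has an unobserved type $U$. Given $U$, its units are independent and identically distributed, and they satisfy the covariate shift condition that $Y$ and $\Delta$ are independent given $(U,X)$. Write
\[
\pi_U(x)=\Pr(\Delta=1\mid U,X=x),\qquad m_U(x)=\EE(Y\mid U,X=x).
\]
The covariate law may also depend on $U$. We call the joint law $G$ of $(U,X,\Delta,Y)$ a \emph{population}. We observe which units share a site, and the goal is to estimate
\[
\mu_0=\mu_0(G)=\EE(Y\mid\Delta=0).
\]
Let $q=\Pr(\Delta=0)$. For a quantity attached to a unit, $\Eh$ is its average over the units in the sample, and $\EE$ is its expectation averaged over the $k$ positions in a site.

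A population is \emph{homogeneous} if $U$ is constant, and we then write $\pi_0$ for its PS. Given the labels, this is the two-sample problem of \citet{lyu2023} with the units grouped arbitrarily. Their density ratio is a constant multiple of the odds $r_0=(1-\pi_0)/\pi_0$. We absorb the constant into the intercept, and we scale variances by $M$ rather than by the source sample size.

\subsection{Related literature}

Under a correct PS and a wrong OR, the variance of DR estimators was reduced by \citet{cao2009} and \citet{tan2010}, and for the effect on the treated by \citet{shu2018}. The last authors noted that the opposite case was unsolved. That case is the subject of \citet{lyu2023}, the work closest to ours. More recently, \citet{yang2026} studied how poor overlap affects DR relative to a correct OR estimator, and \citet{testa2025} clipped the DR correction to limit the error when both models are wrong. \citet{liu2026} studied asymptotic inadmissibility of double machine learning in structure-agnostic models. We know of no efficiency bound for the model considered here.

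The pointwise product form of the DR bias is well known \citep[e.g.][]{dudik2011}. Letting the correct model change between sites is analogous to sequential double robustness, where it changes between time points \citep{luedtke2017}. Weights that depend on a whole vector of treatments have been used for panel data by \citet{arkhangelsky2022} and for multilevel studies by \citet{park2021}, under different robustness requirements.

Our proofs borrow three classical ideas. The first is that a likelihood ratio has the least variance under an unbiasedness constraint at another law \citep{barankin1949,chapman1951}. The second is the use of rough nuisance functions in lower bounds \citep{robins1997}. The third is the removal of randomization by Lyapunov's convexity theorem \citep{dvoretzky1951}.

\subsection{Our contribution}

Our efficiency results concern populations whose sites share an outcome law with the mean and variance of a canonical generalized linear model. The covariates are bounded and overlap holds. The PS is otherwise arbitrary and may vary between sites.

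Theorem \ref{thm:lower} gives a lower bound $V_k^*$ on the local minimax risk of all estimators over the site-wise DR model. At a homogeneous population it is
\begin{equation}
V_k^*=V\subOR+\rho^{k-1}(V\subDR-V\subOR),\qquad
\rho=\EE\frac{\pi_0(1-\pi_0)}{\pi_0(1-\pi_0)+(\pi_0-\bar\pi)^2},
\label{equ:main}
\end{equation}
where $\bar\pi$ is the limit of the fitted PS, and $V\subOR$ and $V\subDR$ are the variances of the OR and DR estimators. The case $k=1$ also has a version without sites or latent types. For covariates without atoms, no estimator improves on $V\subDR$ uniformly over nearby laws under which one of the two fits is right at each $x$.

Theorem \ref{thm:nad} shows that an explicit estimator attains $V_k^*$. It needs a consistent estimate of the law of the labels, with no condition on its rate, and it remains valid if that estimate has a wrong limit. Theorem \ref{thm:pad} returns to PAD. It identifies an optimal basis when $r_0$ is not linear, and it shows that PAD cannot gain anything and remain site-wise robust.

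\section{Method}

\subsection{Doubly robust estimator}

We use the working models and estimating equations of \citet{lyu2023}. Let $r_\gamma(x)=\exp(x\trans\gamma)$, $\pi_\gamma=1/(1+r_\gamma)$ and $m_\alpha(x)=g(x\trans\alpha)$. The pooled fits $\widehat\gamma$ and $\widehat\alpha$ solve
\begin{equation}
\Eh X\{\Delta r_\gamma(X)-(1-\Delta)\}=0,\qquad \Eh\Delta X\{Y-m_\alpha(X)\}=0.
\label{equ:fit}
\end{equation}
Let $\bar\gamma$ and $\bar\alpha$ solve the same equations with $\EE$ in place of $\Eh$. Hats and bars on $r$, $\pi$ and $m$ refer to these coefficients. With $\widehat q=\Eh(1-\Delta)$, the OR and DR estimators are
\[
\widehat\mu\subOR=\widehat q^{-1}\Eh(1-\Delta)\widehat m,\qquad
\widehat\mu\subDR=\widehat\mu\subOR+\widehat q^{-1}\Eh\Delta\widehat r(Y-\widehat m).
\]
The asymptotic bias of $\widehat\mu\subDR$ is $q^{-1}\EE(\pi_U/\bar\pi-1)(m_U-\bar m)$. So it is consistent on the \emph{site-wise DR model}
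\[
\Ms=\big\{G:\ \|\pi_U-\bar\pi\|_U\,\|m_U-\bar m\|_U=0\ \mbox{almost surely}\big\},
\]
where $\|f\|_U^2=\EE\{f(X)^2\mid U\}$, and $\bar\pi$ and $\bar m$ are computed under $G$. The homogeneous members of $\Ms$ form the usual union of the PS and OR models. Note that a site counts as correct only if it agrees with the limit of the \emph{pooled} fit, since this is what $\widehat\mu\subDR$ requires. Lower bounds over $\Ms$ also hold over any larger model.

\subsection{Excess variance under a correct OR model}\label{sec:expand}

Write $\epsilon=Y-\bar m(X)$ and $\dot g=\dot g(X\trans\bar\alpha)$. Suppose that the OR is correct at every site and that ${\rm Var}(Y\mid U,X)=\sigma^2\dot g$. Define
\[
b=(1-\Delta)(\bar m-\mu_0),\qquad H=\EE\Delta\dot gXX\trans,\qquad w=X\trans H^{-1}\EE(1-\Delta)\dot gX.
\]
Let $\Pi$ be the projection onto linear functions of $X$ for the inner product $\langle f_1,f_2\rangle=\EE\Delta\dot gf_1f_2$, with norm $\|\cdot\|$, and put $\bar u=\bar r-\Pi\bar r$. Up to $o_p(M^{-1/2})$,
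\[
\widehat\mu\subOR-\mu_0=q^{-1}\Eh(b+\Delta w\epsilon),\qquad
\widehat\mu\subDR-\mu_0=q^{-1}\Eh\{b+\Delta(w+\bar u)\epsilon\};
\]
see the proof of Theorem \ref{thm:nad}(ii). Let $V\subOR$ and $V\subDR$ be the asymptotic variances of $M^{1/2}$ times these errors. Since $\langle w,\bar u\rangle=0$,
\begin{equation}
V\subDR=V\subOR+\frac{\sigma^2}{q^2}\min_\lambda\EE\Delta\dot g(\bar r-X\trans\lambda)^2.
\label{equ:vdr}
\end{equation}
The last term is the excess variance that we would like to remove.

At a homogeneous population, PAD replaces $\bar u$ by $\bar u+\psi$ in this expansion \citep[Section 2.3 and the proof of Theorem 1]{lyu2023}. Given a basis $\Phi(X)$ and a working variance proportional to $\dot g$, its limiting augmentation $\psi$ minimizes $\|\bar u+\psi\|$ over the span of $1$ and $\Phi$, subject to
\begin{equation}
\EE\Delta\dot gX\psi=0,\qquad \EE(1-\Delta)\dot g\psi=0.
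\label{equ:pad}
\end{equation}
The first condition is the restriction in their least squares problem, and the second is their centering of $\Phi$. Hence $V\subPAD=V\subOR+\sigma^2q^{-2}\|\bar u+\psi\|^2$.

\subsection{NAD estimator}\label{sec:nad}

Let $\Xs=(X_1,\ldots,X_k)$ and $\Ds=(\Delta_1,\ldots,\Delta_k)$ be the covariates and labels of a site. For $\delta\in\{0,1\}^k$, the true and working laws of the labels are
\[
p_0(\delta)=\Pr(\Ds=\delta\mid\Xs),\qquad
p_\gamma(\delta)=\prod_{j=1}^k\pi_\gamma(X_j)^{\delta_j}\{1-\pi_\gamma(X_j)\}^{1-\delta_j}.
\]
Their dependence on $\Xs$ is suppressed. For any positive conditional law $p$ of the labels and any source unit $i$, define
\begin{equation}
A_i(\gamma,p)=\frac{p_\gamma(\Ds)}{p(\Ds)}\cdot\frac{\pi_\gamma(X_i)}{N_i(\gamma,p)},\qquad
N_i(\gamma,p)=\sum_{\delta:\,\delta_i=1}\frac{p_\gamma(\delta)^2}{p(\delta)}.
\label{equ:A}
\end{equation}
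Algorithm \ref{alg:1} multiplies the DR correction of unit $i$ by this factor. If the factor is replaced by $1$, the algorithm returns $\widehat\mu\subDR$, because the residuals are orthogonal to $X$ by (\ref{equ:fit}).

\begin{algorithm}[htb!]
\caption{\label{alg:1} Neighbor Augmented Doubly robust (NAD) estimation}
\begin{algorithmic}
\State [Step 1] Set aside $\lfloor K^{1/2}\rfloor$ pilot sites and use them to form a positive estimate $\widehat p$ of $p_0$. The remaining steps use only the other sites.
\State [Step 2] Compute $\widehat\gamma$ and $\widehat\alpha$ from (\ref{equ:fit}), and put $\widehat A_i=A_i(\widehat\gamma,\widehat p)$.
\State [Step 3] Compute $\widehat\lambda={\rm argmin}_\lambda\,\Eh\Delta\widehat A\,\dot g(X\trans\widehat\alpha)(\widehat r-X\trans\lambda)^2$.
\State [Step 4] Return
\[
\widehat\mu\subNAD=\widehat\mu\subOR+\widehat q^{-1}\Eh\Delta\widehat A\,(\widehat r-X\trans\widehat\lambda)(Y-\widehat m).
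\]
\end{algorithmic}
\end{algorithm}

\paragraph{Sites with a correct PS.} At such a site the labels follow $p_{\bar\gamma}$. The normalization in (\ref{equ:A}) then gives $A_i(\bar\gamma,p)$ conditional mean one, given $\Delta_i=1$, the type, the covariates and the outcomes. This holds for every $p$. So the site adds no bias, whatever its OR is and however poorly $p_0$ is estimated.

\paragraph{Correct OR at every site.} The excess variance now depends on the second moment of the factor under $p_0$. By the Cauchy--Schwarz inequality, $A_i(\bar\gamma,p_0)$ has the smallest conditional second moment among factors with conditional mean one under $p_{\bar\gamma}$. That moment is
\[
\kappa_i=\frac{\bar\pi(X_i)^2}{N_i(\bar\gamma,p_0)\Pr(\Delta_i=1\mid\Xs)}
=\exp\big[-D_2\{p_{\bar\gamma}(\cdot\mid\delta_i=1)\,\|\,p_0(\cdot\mid\delta_i=1)\}\big],
\]
where $D_2(P\|Q)=\log\sum P^2/Q$ is the R\'enyi divergence of order two. This suggests replacing (\ref{equ:vdr}) by
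\begin{equation}
V_k^*=V\subOR+\frac{\sigma^2}{q^2}\min_\lambda\EE\Delta\,\kappa\,\dot g(\bar r-X\trans\lambda)^2.
\label{equ:bound}
\end{equation}
This reasoning covers only one form of estimator. The next section shows that (\ref{equ:bound}) is the limit for all estimators, including those that are nonlinear in the outcomes.

\section{Asymptotic analysis}\label{sec:thm}

All populations, including the members of $\Ms$, are understood to satisfy the first two assumptions below. The constants may depend on the population.

\begin{assumption}\label{asu:1}
The covariates are bounded and $\EE XX\trans$ is nonsingular. For some $c>0$, almost surely $c\leq\pi_U(X)\leq1-c$ and $\EE(Y^4\mid U,X)\leq1/c$.
\end{assumption}

\begin{assumption}\label{asu:2}
The function $g$ is twice continuously differentiable with a positive derivative, and the solutions $\bar\gamma$ and $\bar\alpha$ exist.
\end{assumption}

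\begin{assumption}\label{asu:3}
The law of $Y$ given $(U,X)$ does not depend on $U$. It has mean $g(X\trans\alpha_0)$ and variance $\sigma^2\dot g(X\trans\alpha_0)$ for some $\alpha_0$ and $\sigma>0$.
\end{assumption}

\begin{assumption}\label{asu:4}
There is a positive conditional law $p^*$ such that, at the covariates of an independent site, $\widehat p(\delta)\to p^*(\delta)$ in probability for each $\delta$.
\end{assumption}

\begin{remark}
The solutions $\bar\gamma$ and $\bar\alpha$ are unique by strict convexity. Assumption \ref{asu:3} covers the homoscedastic linear, logistic and Poisson models, and it gives $\bar\alpha=\alpha_0$. It is imposed only on the population at which variances are evaluated. Assumption \ref{asu:4} can always be met with $p^*=p_0$. Nearest neighbor estimates of conditional probabilities are consistent under every law \citep{stone1977}, and mixing in a vanishing amount of the uniform law makes them positive.
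\end{remark}

As usual, a lower bound must exclude superefficiency at single points. Call $(G_K)$ a \emph{local sequence} at $G$ if $G_K\in\Ms$ and the observed data of one site have density $1+K^{-1/2}S_K$ relative to their law under $G$, where $S_K$ converges uniformly to a bounded function. An estimator $T$ is \emph{regular} at $G$ if $M^{1/2}\{T-\mu_0(G_K)\}$ has the same weak limit along all local sequences. Let $L(z)=\min(z^2,B)$ for any $0<B\leq\infty$, and let $Z\sim{\rm N}(0,1)$. The proofs of the following theorems are in the Appendix.

\begin{theorem}\label{thm:lower}
Let $G$ satisfy Assumptions \ref{asu:1}--\ref{asu:3}.
\begin{enumerate}
\item[(i)] {\bf Lower bound}. For every sequence of estimators $T$,
\[
\sup_I\,\liminf_{K\to\infty}\,\max_{(G_K)\in I}\EE_{G_K}L\big[M^{1/2}\{T-\mu_0(G_K)\}\big]\geq\EE L\big(\sqrt{V_k^*}\,Z\big),
\]
where $I$ ranges over finite sets of local sequences at $G$. The limit law of any estimator that is regular at $G$ has variance at least $V_k^*$.

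\item[(ii)] {\bf Value of the bound}. We have $V\subOR\leq V_k^*\leq V\subDR$, and $V_k^*=V\subDR$ when $k=1$. If $G$ is homogeneous, then (\ref{equ:main}) holds, with $\rho<1$ exactly when the PS model is wrong.

\item[(iii)] {\bf No reduction under pointwise robustness}. Let $G$ be homogeneous and let the law of $X$ have no atoms. For $\eta>0$, let $\mathcal{P}_\eta$ be the set of homogeneous populations $Q$ within total variation distance $\eta$ of $G$ such that, at almost every $x$, either the PS or the OR of $Q$ equals the corresponding fitted limit under $Q$. For every sequence of estimators based on $M$ independent units,
\[
\liminf_{M\to\infty}\sup_{Q\in\mathcal{P}_\eta}\EE_QL\big[M^{1/2}\{T-\mu_0(Q)\}\big]\geq\EE L\big(\sqrt{V\subDR}\,Z\big).
\]
\end{enumerate}
\end{theorem}

The standard DR estimator is consistent at every population used in Theorem \ref{thm:lower}. So the bound asks a competitor to perform well only where $\widehat\mu\subDR$ is already valid.

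\begin{theorem}\label{thm:nad}
Let Assumptions \ref{asu:1}, \ref{asu:2} and \ref{asu:4} hold.
\begin{enumerate}
\item[(i)] {\bf Site-wise double robustness}. The error $\widehat\mu\subNAD-\mu_0$ converges in probability to a constant of absolute value at most $C\,\EE(\|\pi_U-\bar\pi\|_U\|m_U-\bar m\|_U)$. Here $C$ depends only on $k$, $q$, $\bar\gamma$, the limit of $\widehat\lambda$ and the bound on $X$. If $G\in\Ms$, then $M^{1/2}(\widehat\mu\subNAD-\mu_0)$ has a centered normal limit.

\item[(ii)] {\bf Attainment of the bound}. If Assumption \ref{asu:3} holds and $p^*=p_0$, then $\widehat\mu\subNAD$ is regular at $G$ with limit law ${\rm N}(0,V_k^*)$.

\item[(iii)] {\bf No cost under a correct PS}. If the PS is correct at every site and $p^*=p_0$, then $\widehat\mu\subNAD-\widehat\mu\subDR=o_p(M^{-1/2})$, whether or not the OR is correct.
\end{enumerate}
\end{theorem}

By part (ii), NAD gives equality in Theorem \ref{thm:lower}(i) for every finite $B$. Part (iii) is stronger than the corresponding guarantee for PAD, which requires both models to be correct.

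\begin{theorem}\label{thm:pad}
Let $G$ be homogeneous and satisfy Assumptions \ref{asu:1}--\ref{asu:3}. Let PAD be computed on the pooled sample with a working variance proportional to $\dot g$ and a fixed bounded basis $\Phi$ that meets the rank conditions in Assumption 3 of \citet{lyu2023}.
\begin{enumerate}
\item[(i)] {\bf Optimal basis}. Suppose that $u_0=r_0-\Pi r_0$ is not zero. Then
\[
V\subPAD\geq V\subOR+\frac{\sigma^2}{q^2}\cdot\frac{\langle\bar u,u_0\rangle^2}{\|u_0\|^2},
\]
with equality if the span of $1$ and $\Phi$ contains $\bar r$, $r_0$ and the coordinates of $X$.

\item[(ii)] {\bf Loss of site-wise robustness}. If $V\subPAD<V\subDR$, then for every $k$, PAD is inconsistent at populations in $\Ms$ whose observed laws are arbitrarily close in total variation to that of $G$.
\end{enumerate}
\end{theorem}

Suppose that $\bar u$ and $u_0$ are nonzero, and let $\theta$ be the angle between them. Even with a basis that contains the unknown $r_0$, PAD keeps the fraction $\cos^2\theta$ of the excess variance. NAD can be applied to the same independent data by forming arbitrary groups of size $k$, and it keeps the fraction $\rho^{k-1}$. If the PS is wrong and $\cos\theta\neq0$, then NAD with a sufficiently large fixed $k$ has a smaller asymptotic variance than PAD with any such basis.

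\section{Numerical example}

Let $X=(1,W)\trans$ with $W\in\{-1,0,1\}$. Take the identity link, and let $Y\sim{\rm N}(0,1)$ be independent of $(W,\Delta)$. Consider the homogeneous population with
\[
\Pr(W=\cdot\,,\Delta=1)=(16,16,1)/66,\qquad \Pr(W=\cdot\,,\Delta=0)=(8,2,23)/66.
\]
Then $q=1/2$, and $\bar r=16^W$ solves the population version of (\ref{equ:fit}). The true odds are $r_0=(1/2,1/8,23)$, so the PS is wrong.

The functions $1$, $W$ and $r_0$ span all functions on three points. The constraints (\ref{equ:pad}) make $\psi$ orthogonal to all three, so $\psi=0$ and no basis gives PAD any gain. In contrast, direct calculation gives $V\subDR=4353/264\approx16.49$, $V\subOR=103/14\approx7.36$ and
\[
\rho=\frac1{66}\Big(24\cdot\frac{289}{387}+18\cdot\frac{32}{81}+24\cdot\frac{6647}{6696}\Big)\approx0.740.
\]
Table \ref{tab:1} evaluates (\ref{equ:main}). With ten units per site, NAD halves the variance of the DR estimator. With two units per site, no regular estimator can reduce it by as much as 15\%.

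\begin{table}[htb]
\centering
\caption{\label{tab:1} The bound $V_k^*$ and the relative efficiency (RE) $V\subDR/V_k^*$. The entries are rounded asymptotic values, not simulation results.}
\begin{tabular}{@{}lccccccc@{}}
\toprule
$k$ & 1 & 2 & 3 & 5 & 10 & 20 & $\infty$\\ \midrule
$V_k^*$ & 16.49 & 14.12 & 12.36 & 10.10 & 7.97 & 7.39 & 7.36\\
RE & 1.00 & 1.17 & 1.33 & 1.63 & 2.07 & 2.23 & 2.24\\ \bottomrule
\end{tabular}
\end{table}

\section{Discussion}

In the setting of (\ref{equ:main}), the possible gain depends on how many units are assumed to share the same correct model. The removable fraction of the excess variance is
\[
1-\rho^{k-1}\leq(k-1)\,\EE\frac{(\pi_0-\bar\pi)^2}{\pi_0(1-\pi_0)}.
\]
A mildly wrong PS therefore allows a substantial gain only if the sites are large, however many sites there are.

We have computed the bound only under Assumption \ref{asu:3}. Its value under other variance functions, or when some sites have a wrong OR, is not determined here. Our limits also hold $k$ fixed. The factors $A_i$ can grow exponentially in $k$ at sites that follow the PS when most sites do not, so the finite-sample behavior of NAD for large $k$ needs separate study.

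\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Asymptotic justification}

\subsection{Technical lemmas}

We write $A_i(\delta;\gamma,p)$ for the value of (\ref{equ:A}) at $\Ds=\delta$.

\begin{lemma}\label{lem:A}
Let $p$ be any positive conditional law of the labels.
\begin{enumerate}
\item[(a)] $\sum_{\delta:\delta_i=1}p_\gamma(\delta)A_i(\delta;\gamma,p)=\pi_\gamma(X_i)$.
\item[(b)] For $\gamma$ in a compact set, $\Delta_iA_i(\gamma,p)$ and its first two derivatives in $\gamma$ are bounded by a constant that does not depend on $p$.
\item[(c)] For $A_i=A_i(\bar\gamma,p_0)$, we have $\EE(\Delta_iA_i\mid\Xs)=\EE(\Delta_iA_i^2\mid\Xs)=\EE(\Delta_i\kappa_i\mid\Xs)$, and $0<\kappa_i\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition of $N_i$. It implies $0<A_i(\delta;\gamma,p)\leq1/p_\gamma(\delta)$ when $\delta_i=1$, and the right side is bounded because $X$ is. The derivatives of $\log p_\gamma(\delta)$ and $\log\pi_\gamma$ are bounded. The first two derivatives of $\log N_i$ are weighted means and covariances of derivatives of $2\log p_\gamma(\delta)$, with weights proportional to $p_\gamma(\delta)^2/p(\delta)$. They are therefore bounded uniformly in $p$, which proves (b).

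In (c), all three conditional expectations equal $\bar\pi(X_i)^2/N_i(\bar\gamma,p_0)$. By the Cauchy--Schwarz inequality,
\[
\bar\pi(X_i)^2=\Big\{\sum_{\delta:\delta_i=1}p_{\bar\gamma}(\delta)\Big\}^2\leq N_i(\bar\gamma,p_0)\sum_{\delta:\delta_i=1}p_0(\delta),
\]
so $\kappa_i\leq1$.
\end{proof}

Define the unit-level function
\[
\zeta(\gamma,\alpha,\lambda,p)=\Delta A(\gamma,p)(r_\gamma-X\trans\lambda)(Y-m_\alpha)+(1-\Delta)(m_\alpha-\mu_0),
\]
so that $\widehat q(\widehat\mu\subNAD-\mu_0)=\Eh\zeta(\widehat\gamma,\widehat\alpha,\widehat\lambda,\widehat p)$.

\begin{lemma}\label{lem:bias}
For every $\lambda$ and every positive $p$,
\[
|\EE\zeta(\bar\gamma,\bar\alpha,\lambda,p)|\leq C\,\EE(\|\pi_U-\bar\pi\|_U\|m_U-\bar m\|_U),
\]
where $C$ depends only on $k$, $\bar\gamma$, $\lambda$ and the bound on $X$. In particular, the left side is zero for $G\in\Ms$.
\end{lemma}

\begin{proof}
Labels and outcomes are independent given $(U,\Xs)$. Also $\EE(1-\pi_U)(m_U-\mu_0)=0$ and $\EE\pi_UX(m_U-\bar m)=0$, by the definitions of $\mu_0$ and $\bar\alpha$. Hence $\EE\zeta=\EE R(m_U-\bar m)$, where
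\[
R_i=\EE(\Delta_iA_i\mid U,\Xs)\{\bar r(X_i)-X_i\trans\lambda\}+\pi_U(X_i)X_i\trans\lambda-\{1-\pi_U(X_i)\}.
\]
By Lemma \ref{lem:A}(b), $R_i$ is a polynomial in $\pi_U(X_1),\ldots,\pi_U(X_k)$ of degree at most $k$ with bounded coefficients. If these values equal $\bar\pi(X_1),\ldots,\bar\pi(X_k)$, Lemma \ref{lem:A}(a) gives $R_i=\bar\pi\bar r-(1-\bar\pi)=0$. Thus $|R_i|\leq C'\sum_j|\pi_U(X_j)-\bar\pi(X_j)|$. The Cauchy--Schwarz inequality given $U$ completes the proof.
\end{proof}

Let $A^*=A(\bar\gamma,p^*)$, and let $\lambda^*$ minimize $\EE\Delta A^*\dot g(\bar r-X\trans\lambda)^2$. It is unique because $A^*>0$. With $u=\bar r-X\trans\lambda^*$, we have
\begin{equation}
\EE\Delta A^*\dot g\,uX=0.
\label{equ:normal}
\end{equation}
Let $\zeta^*=\zeta(\bar\gamma,\bar\alpha,\lambda^*,p^*)$, and let $J_\gamma$ and $J_\alpha$ be the expected gradients of $\zeta$ at this point.

\begin{lemma}\label{lem:expand}
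Under Assumptions \ref{asu:1}, \ref{asu:2} and \ref{asu:4}, $\widehat\lambda\to\lambda^*$ and $q(\widehat\mu\subNAD-\mu_0)\to\EE\zeta^*$ in probability. If $G\in\Ms$, then
\begin{equation}
q(\widehat\mu\subNAD-\mu_0)=\Eh\zeta^*+J_\gamma\trans(\widehat\gamma-\bar\gamma)+J_\alpha\trans(\widehat\alpha-\bar\alpha)+o_p(K^{-1/2}).
\label{equ:expand}
\end{equation}
The same statements hold for $\widehat\mu\subDR$ with $A$ replaced by $1$ throughout.
\end{lemma}

\begin{proof}
The fits $\widehat\gamma$ and $\widehat\alpha$ minimize smooth convex criteria that are averages over independent sites and have nonsingular limiting Hessians. So they exist with probability tending to one and are asymptotically linear \citep[Chapter 5]{vaart1998}. In particular,
\begin{equation}
\widehat\alpha-\bar\alpha=H^{-1}\Eh\Delta X\epsilon+o_p(K^{-1/2}).
\label{equ:alpha}
\end{equation}

Condition on the pilot sites, which fixes $\widehat p$. Assumption \ref{asu:4}, Lemma \ref{lem:A}(b) and dominated convergence give
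\begin{equation}
\EE\big[\Delta\{A(\bar\gamma,\widehat p)-A^*\}^2(1+Y^2)\mid\widehat p\,\big]=o_p(1),
\label{equ:l2}
\end{equation}
and likewise for the gradient of $A$ in $\gamma$. Near $(\bar\gamma,\bar\alpha,\lambda^*)$, the function $\zeta$, its gradient and the terms of the normal equations for $\widehat\lambda$ are bounded by $C(1+\Delta|Y|)$. They are also Lipschitz in the parameters with a constant of this form, where $C$ does not depend on $p$. Chebyshev's inequality and (\ref{equ:l2}) now give the two limits in probability. They also show that the averaged gradient of $\zeta$ in $(\gamma,\alpha)$ converges to $(J_\gamma,J_\alpha)$, uniformly on the segment from $(\bar\gamma,\bar\alpha)$ to $(\widehat\gamma,\widehat\alpha)$. Therefore
\[
\widehat q(\widehat\mu\subNAD-\mu_0)=\Eh\zeta(\bar\gamma,\bar\alpha,\widehat\lambda,\widehat p)+J_\gamma\trans(\widehat\gamma-\bar\gamma)+J_\alpha\trans(\widehat\alpha-\bar\alpha)+o_p(K^{-1/2}).
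\]

Let $G\in\Ms$. The function $\zeta(\bar\gamma,\bar\alpha,\lambda,\widehat p)$ is affine in $\lambda$, and by Lemma \ref{lem:bias} it has conditional mean zero for every $\lambda$. Its averaged slope is thus $O_p(K^{-1/2})$, so replacing $\widehat\lambda$ by $\lambda^*$ costs $o_p(K^{-1/2})$. Next, $\zeta(\bar\gamma,\bar\alpha,\lambda^*,\widehat p)-\zeta^*$ has conditional mean zero and, by (\ref{equ:l2}), conditional variance $o_p(1)$. Replacing $\widehat p$ by $p^*$ therefore costs $o_p(K^{-1/2})$ as well. As $\widehat q\to q$, this proves (\ref{equ:expand}).

The constant factor $1$ satisfies Lemma \ref{lem:A}(a) and (b), so the argument applies to $\widehat\mu\subDR$. Finally, omitting $o(K)$ sites changes an average of independent, centered, square integrable terms by $o_p(K^{-1/2})$. It therefore does not matter whether the pilot sites are included in the limiting averages.
\end{proof}

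The next two lemmas use Assumption \ref{asu:3} and take $p^*=p_0$. Put
\begin{equation}
\varphi=\frac1{kq}\sum_{i=1}^k\{b_i+\Delta_i(w_i+A_i^*u_i)\epsilon_i\}.
\label{equ:phi}
\end{equation}
Given $(\Xs,\Ds)$, the errors $\epsilon_i$ are independent and centered, with variances $\sigma^2\dot g_i$. The cross term between $w$ and $A^*u$ vanishes by (\ref{equ:normal}). With Lemma \ref{lem:A}(c), this gives
\begin{equation}
k\EE\varphi^2=V\subOR+\sigma^2q^{-2}\EE\Delta\dot g(A^*u)^2=V_k^*.
\label{equ:var}
\end{equation}

To perturb the outcome law, let $\epsilon'=\epsilon1\{|\epsilon|\leq R\}$ for a large constant $R$, and set
\[
e=e(X,Y)=\frac{\epsilon'-\EE(\epsilon'\mid X)}{\EE(\epsilon'^2\mid X)}.
\]
By the fourth moment condition, the denominator tends uniformly to $\sigma^2\dot g$ as $R\to\infty$. Hence $e$ is bounded for large $R$, and $\sigma^2\dot ge\to\epsilon$ in $L^2$. Moreover $\EE(e\mid X)=0$ and $\EE(e\epsilon\mid X)=1$. If $\|h\|_\infty\|e\|_\infty<1$, multiplying the conditional law of $Y$ by $1+h(X)e$ gives a law with mean $\bar m+h$. All outcome laws below are of this form.

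A \emph{direction} consists of $t\in\mathbb{R}$, $a\in\mathbb{R}^d$ and a finite, possibly empty, list of triples $(\omega_l,f_l,h_l)$. Here $\omega_l>0$ and $\|h_l\|_\infty\|e\|_\infty\leq1/2$. Each $f_l$ is positive, bounded, bounded away from zero, and scaled so that $F_l=\prod_{j=1}^kf_l(X_j)$ has mean one. We require that
\begin{equation}
\sum_l\omega_l\EE\{F_l\,\bar\pi(X_1)h_l(X_1)X_1\}=0.
\label{equ:constraint}
\end{equation}
With $\Lambda=p_{\bar\gamma}(\Ds)/p_0(\Ds)$, which is at most $c^{-k}$, the \emph{score} of the direction is
\begin{equation}
S=t\sum_ib_i+\sum_i\Delta_i\dot g_i(X_i\trans a)e_i+\sum_l\omega_l\Big[F_l\Lambda\prod_i\{1+\Delta_ih_l(X_i)e_i\}-1\Big].
\label{equ:score}
\end{equation}
The scores form a convex cone $\mathcal{C}_R$, because lists can be concatenated and their weights rescaled.

\begin{lemma}\label{lem:path}
For each direction there are populations $G_s\in\Ms$, for small $s>0$, under which the observed data of a site have density $1+sS+o(s)$, uniformly, relative to $G$. Moreover $\mu_0(G_s)=\mu_0+s\EE\varphi S+o(s)$.
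\end{lemma}

\begin{proof}
We first define a population $G_s^0$ with a correct OR. Reweight the law of $(U,\Xs,\Ds)$ in proportion to $\prod_i(1+stb_i)$, and draw the outcomes with mean $m_{\alpha_s}$, where $\alpha_s=\alpha_0+sa$. The weight is a product over units, so the units remain independent and identically distributed given $U$. By the implicit function theorem, the PS equation under $G_s^0$ has a solution $\gamma_s\to\bar\gamma$.

Next we define populations $G_s^l$ with a correct PS. Reweight the law of $(U,\Xs)$ under $G_s^0$ in proportion to $F_l$, which is again a product. Draw the labels independently from $\pi_{\gamma_s}$, and draw the outcomes with mean $m_{\alpha_s}(x)+h_l(x)+x\trans z_s$. The vector $z_s$ solves the linear system
\[
\sum_l\omega_l\EE_{G_s^l}\big[\pi_{\gamma_s}(X)\{h_l(X)+X\trans z_s\}X\big]=0.
\]
For a nonempty list its matrix has a positive definite limit, so $z_s\to0$ by (\ref{equ:constraint}).

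Let $G_s$ draw each site from $G_s^l$ with probability $s\omega_l$, and from $G_s^0$ otherwise, with the component included in the type. Every component satisfies the PS equation at $\gamma_s$. The OR equation at $\alpha_s$ holds for $G_s^0$, and it holds for the mixture of the other components by the choice of $z_s$. So the fitted limits under $G_s$ are $\gamma_s$ and $\alpha_s$. Every site agrees with one of them, and thus $G_s\in\Ms$.

Since $\EE b=0$, the observed density of $G_s^0$ is $1+s\{t\sum_ib_i+\sum_i\Delta_i\dot g_i(X_i\trans a)e_i\}+o(s)$. That of $G_s^l$ is $F_l\Lambda\prod_i\{1+\Delta_ih_l(X_i)e_i\}+o(1)$. Both remainders are uniform, which gives (\ref{equ:score}).

Differentiating $\EE_{G_s}(1-\Delta)(Y-\mu_0)$ at $s=0$ shows that $q$ times the derivative of $\mu_0(G_s)$ is
\begin{equation}
t\,\EE\Big(b_1\sum_ib_i\Big)+\EE(1-\Delta)\dot gX\trans a+\sum_l\omega_l\EE F_l(1-\bar\pi)(\bar m+h_l-\mu_0).
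\label{equ:deriv}
\end{equation}
We compare this with $q\EE\varphi S$, term by term. The first term of (\ref{equ:score}) contributes $t\EE(b_1\sum_ib_i)$. The second contributes $\EE\Delta(w+A^*u)\dot gX\trans a$, which equals $\EE(1-\Delta)\dot gX\trans a$ by (\ref{equ:normal}) and the definition of $w$. By Lemma \ref{lem:A}(a) and $\EE\varphi=0$, the third contributes
\[
\sum_l\omega_l\EE F_l\{(1-\bar\pi)(\bar m-\mu_0)+\bar\pi(w+u)h_l\}.
\]
Here $w+u-\bar r$ is linear in $X$, so (\ref{equ:constraint}) allows us to replace $\bar\pi(w+u)$ by $\bar\pi\bar r=1-\bar\pi$. This is the last term of (\ref{equ:deriv}).
\end{proof}

\begin{lemma}\label{lem:span}
The $L^2$ distance from $\varphi$ to the closed linear span of $\mathcal{C}_R$ tends to zero as $R\to\infty$. When $k=1$, this remains true if only directions with all $f_l\equiv1$ are allowed.
\end{lemma}

\begin{proof}
Let $\varphi_R$ be (\ref{equ:phi}) with $\epsilon_i$ replaced by $\sigma^2\dot g_ie_i$. Then $\varphi_R\to\varphi$ in $L^2$, so it suffices to show that $\varphi_R$ is in the closed span. The terms $\sum_ib_i$ and $\sum_i\Delta_i\dot g_iw_ie_i$ are scores with an empty list. It remains to treat $\sum_i\Delta_iA_i^*u_i\dot g_ie_i$.

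Let $\mathcal{H}$ be the space of square integrable functions $\xi(X_1;X_2,\ldots,X_k)$ that are symmetric in the last $k-1$ arguments. Write $\xi_i$ for the value with $X_i$ in the first position. Define
\[
\mathcal{H}_0=\{\xi\in\mathcal{H}:\EE\bar\pi(X_1)\xi_1X_1=0\},\qquad \Gamma\xi=\Lambda\sum_i\Delta_ie_i\xi_i.
\]
The map $\Gamma$ is continuous in $L^2$. The remaining term is $\Gamma\xi$ with $\xi_i=\bar\pi(X_i)u_i\dot g_i/N_i(\bar\gamma,p_0)$. This $\xi$ is bounded, it is in $\mathcal{H}$ by exchangeability of the units, and it is in $\mathcal{H}_0$ by (\ref{equ:normal}). So it is enough to show that the closed span contains $\Gamma\mathcal{H}_0$.

Consider finite sums
\begin{equation}
\xi=\sum_l\widetilde h_l(X_1)\prod_{j\geq2}f_l(X_j),
\label{equ:sums}
\end{equation}
with $\widetilde h_l$ bounded and $f_l$ as in the definition of a direction. We claim that they are dense in $\mathcal{H}$. Products of bounded functions of the separate coordinates span a dense subspace of $L^2$. Symmetrizing in the last $k-1$ coordinates is a contraction, by exchangeability. By polarization, a symmetrized product is a linear combination of terms $\widetilde h(X_1)\prod_{j\geq2}f(X_j)$ with $f$ bounded. Finally, $\prod_{j\geq2}\{f(X_j)+z\}$ is a polynomial in $z$. Its value at $z=0$ is a linear combination of its values at $k$ large values of $z$, for which $f+z$ is positive and bounded away from zero. This proves the claim. Since $\mathcal{H}_0$ is closed and has finite codimension, the sums (\ref{equ:sums}) that belong to $\mathcal{H}_0$ are dense in $\mathcal{H}_0$.

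Take such a sum. Put $\omega_l=\omega$ and $h_l=\widetilde h_l/(\omega f_l)$, with $\omega$ large enough that $\|h_l\|_\infty\|e\|_\infty\leq1/2$. Then $\sum_l\omega_lF_lh_l(X_i)=\xi_i$, so (\ref{equ:constraint}) holds. For each $z\in[0,1]$, the list $(\omega_l,f_l,zh_l)$ with $t=0$ and $a=0$ is a direction. Its score is a polynomial in $z$ whose linear coefficient is $\Gamma\xi$. A coefficient of a polynomial is a linear combination of finitely many of its values, so $\Gamma\xi$ is in the span of $\mathcal{C}_R$. When $k=1$, the products in (\ref{equ:sums}) are empty and we may take $f_l\equiv1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower} (i)]
We use the local asymptotic minimax theorem in the following form \citep[Theorem 25.21]{vaart1998}. Suppose that a functional has derivative $\EE\varphi S$ along one-sided paths that are differentiable in quadratic mean, and that their scores $S$ form a convex cone. Let $\widetilde\varphi$ be the projection of $\varphi$ onto the closed linear span of the cone. Consider any estimator based on $K$ independent observations, and any loss that is a nonnegative, nondecreasing, continuous function of $K^{1/2}$ times the absolute error. Then the supremum over finite sets of paths of the limit inferior of the maximum risk at $s=K^{-1/2}$ is at least the expected loss under ${\rm N}(0,\EE\widetilde\varphi^2)$.

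Take the sites as the observations. On $\Ms$, $\mu_0$ is a functional of the observed law, because it is the limit of $\widehat\mu\subDR$. Lemma \ref{lem:path} verifies the hypotheses for $\mathcal{C}_R$, and its paths at $s=K^{-1/2}$ are local sequences. As $M=Kk$, we obtain the stated inequality with $k\EE\widetilde\varphi^2$ in place of $V_k^*$. Letting $R\to\infty$ and using Lemma \ref{lem:span} and (\ref{equ:var}) proves it for $V_k^*$.

Let $T$ be regular with limit $Z'$. We may assume that $Z'$ has finite variance and, after subtracting $M^{-1/2}\EE Z'$ from $T$, that it has mean zero. For finite $B$ the left side of the inequality equals $\EE L(Z')$. Letting $B\to\infty$ gives ${\rm Var}(Z')\geq V_k^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} (ii)]
The inequalities follow from (\ref{equ:vdr}), (\ref{equ:bound}) and $0<\kappa\leq1$. If $k=1$, then $N_1=\bar\pi(X_1)^2/\Pr(\Delta_1=1\mid X_1)$, so $\kappa=1$.

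If $G$ is homogeneous, then $p_0$ is a product. Put $\chi^2=(\pi_0-\bar\pi)^2/\{\pi_0(1-\pi_0)\}$. Since $\bar\pi^2/\pi_0+(1-\bar\pi)^2/(1-\pi_0)=1+\chi^2$, we have
\[
N_i=\frac{\bar\pi(X_i)^2}{\pi_0(X_i)}\prod_{j\neq i}\{1+\chi^2(X_j)\},\qquad
\kappa_i=\prod_{j\neq i}\frac1{1+\chi^2(X_j)}.
\]
Thus $\kappa_i$ is independent of $(X_i,\Delta_i)$ and has mean $\rho^{k-1}$. Substituting in (\ref{equ:bound}) gives (\ref{equ:main}). Finally, $\rho=1$ exactly when $\pi_0=\bar\pi$ almost surely, that is, when the PS model is correct.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} (iii)]
It suffices to treat finite $B$. Take $k=1$ and use only directions with $f_l\equiv1$. Their scores form a convex cone, so by Lemma \ref{lem:span} the proof of part (i) gives the bound $V_1^*=V\subDR$ along these paths. Fix one path and put $s=M^{-1/2}$. We show that the supremum of the risk over $\mathcal{P}_\eta$ is at least the risk under $G_s$ minus $o(1)$.

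The population $G_s$ is a finite mixture of homogeneous populations $G_s^l$, $l\geq0$, with a common covariate law $\nu$ that has no atoms. Divide $[0,1)$ into intervals $I_l$ whose lengths are the mixing probabilities. Let $v(x)$ be the vector that consists of $1$ and, for each $l$, the conditional means given $X=x$ under $G_s^l$ of
\begin{equation}
X\{\Delta r_{\gamma_s}-(1-\Delta)\},\qquad\Delta X(Y-m_{\alpha_s}),\qquad(1-\Delta)\{Y-\mu_0(G_s)\}.
\label{equ:three}
\end{equation}
Partition the covariate space into $M^3$ cells of equal $\nu$-measure. By Lyapunov's convexity theorem, every measurable set can be split into two parts on which $v$ has the same $\nu$-integral. Repeated halving defines the binary digits of a function $\tau(x)\in[0,1]$ such that, for every cell $E$ and every Borel set $I\subset[0,1]$,
\begin{equation}
\int_{E\cap\{\tau\in I\}}v\,d\nu=|I|\int_Ev\,d\nu.
\label{equ:lyap}
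\end{equation}

Give each cell an independent uniform shift $\vartheta_E\in[0,1)$. Let $Q_\vartheta$ be the homogeneous population with covariate law $\nu$ that, at $x\in E$, draws $(\Delta,Y)$ as in $G_s^l$ if $\tau(x)+\vartheta_E$ belongs to $I_l$ modulo one. By (\ref{equ:lyap}), the functions (\ref{equ:three}) have mean zero under every $Q_\vartheta$, as they do under $G_s$. So $Q_\vartheta$ has the same fitted limits and the same estimand as $G_s$. Its OR equals the fitted limit where $l=0$, and its PS equals the fitted limit elsewhere. The set where $l\neq0$ has measure $O(s)$, so $Q_\vartheta$ is within distance $O(s)$ of $G$, uniformly in $\vartheta$. Hence $Q_\vartheta\in\mathcal{P}_\eta$ for large $M$.

The $M$ sampled covariates fall in distinct cells except with probability at most $1/M$. On that event, after averaging over $\vartheta$, their components are independent with probabilities $|I_l|$, exactly as under $G_s$. The average risk under $Q_\vartheta$ is therefore at least the risk under $G_s$ minus $B/M$. Applying this to each path in a finite set completes the proof.
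\end{proof}

\subsection{Proof of Theorem \ref{thm:nad}}

\begin{proof}[Proof of Theorem \ref{thm:nad} (i)]
The bias bound follows from Lemmas \ref{lem:bias} and \ref{lem:expand}. For $G\in\Ms$, (\ref{equ:expand}) and the asymptotic linearity of $\widehat\gamma$ and $\widehat\alpha$ express the error, up to $o_p(K^{-1/2})$, as an average of independent, centered, square integrable site-level terms. The central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nad} (ii)]
The gradient of $\zeta$ in $\gamma$ is a function of $(\Xs,\Ds)$ times $\epsilon$, so $J_\gamma=0$. By (\ref{equ:normal}),
\[
J_\alpha=\EE(1-\Delta)\dot gX-\EE\Delta A^*u\dot gX=\EE(1-\Delta)\dot gX.
\]
Equations (\ref{equ:expand}) and (\ref{equ:alpha}) show that $\widehat\mu\subNAD-\mu_0$ is the average of $\varphi$ over the sites, up to $o_p(K^{-1/2})$. By (\ref{equ:var}), the limit law is ${\rm N}(0,V_k^*)$. With $A\equiv1$, the same calculation gives the expansion of $\widehat\mu\subDR$ in Section \ref{sec:expand}. That of $\widehat\mu\subOR$ follows directly from (\ref{equ:alpha}).

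Now let $(G_K)$ be any local sequence, with $S_K\to S$. For a function $f$ of the observed data, $\EE_{G_K}f=\EE f+K^{-1/2}\EE fS_K$. The fitted limits under $G_K$ therefore satisfy
\[
\bar\gamma_K-\bar\gamma=O(K^{-1/2}),\qquad \bar\alpha_K-\bar\alpha=K^{-1/2}H^{-1}\EE(\Delta X\epsilon S)+o(K^{-1/2}).
\]
Apply Lemma \ref{lem:bias} under $G_K\in\Ms$, keeping the $\lambda^*$ and $p_0$ of $G$. With $\zeta$ still centered at $\mu_0=\mu_0(G)$, it gives
\begin{align*}
q(G_K)\{\mu_0(G_K)-\mu_0\}&=\EE_{G_K}\zeta(\bar\gamma_K,\bar\alpha_K,\lambda^*,p_0)\\
&=K^{-1/2}\EE\zeta^*S+J_\alpha\trans(\bar\alpha_K-\bar\alpha)+o(K^{-1/2})\\
&=K^{-1/2}q\,\EE\varphi S+o(K^{-1/2}).
\end{align*}
The laws of the sample under $G_K$ and $G$ are contiguous. By Le Cam's third lemma \citep[Example 6.7]{vaart1998}, $K^{1/2}(\widehat\mu\subNAD-\mu_0)$ converges under $G_K$ to ${\rm N}(\EE\varphi S,\EE\varphi^2)$. The two shifts cancel, which proves regularity.
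\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nad} (iii)]
Here $p^*=p_0=p_{\bar\gamma}$, so $A^*=1$. The expansions (\ref{equ:expand}) of NAD and DR then have the same $\lambda^*$, $\zeta^*$ and $J_\alpha$. Their vectors $J_\gamma$ differ by $\EE\Delta(\partial_\gamma A)u\epsilon$. By Lemma \ref{lem:A}(a),
\[
\sum_{\delta:\delta_i=1}p_\gamma(\delta)\{A_i(\delta;\gamma,p_0)-1\}=0\quad\mbox{for all }\gamma.
\]
Differentiating at $\bar\gamma$, where $A_i=1$, gives $\sum_{\delta:\delta_i=1}p_{\bar\gamma}(\delta)\partial_\gamma A_i(\delta;\bar\gamma,p_0)=0$. Given the type, the covariates and the outcomes, the labels follow $p_{\bar\gamma}$. So the difference is zero and the two expansions coincide.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pad}}

\begin{proof}[Proof of Theorem \ref{thm:pad} (i)]
Since $\EE(1-\Delta)\dot g\psi=\langle\psi,r_0\rangle$, the constraints (\ref{equ:pad}) say that $\psi$ is orthogonal to the coordinates of $X$ and to $u_0$. Therefore
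\[
\|\bar u+\psi\|\,\|u_0\|\geq|\langle\bar u+\psi,u_0\rangle|=|\langle\bar u,u_0\rangle|,
\]
which is the bound. The function $\psi=\langle\bar u,u_0\rangle u_0/\|u_0\|^2-\bar u$ satisfies both constraints and gives equality. It is a linear combination of $\bar r$, $r_0$ and the coordinates of $X$, so it is feasible under the stated condition on $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pad} (ii)]
If $V\subPAD<V\subDR$, then $\psi\neq0$. As $\psi$ is orthogonal to the coordinates of $X$, it is not linear in $X$. Let $h$ be a small positive multiple of the residual of $\psi$ after least squares projection onto $X$ with weight $\bar\pi$. Then $h$ is bounded, $\EE\bar\pi hX=0$ and $\EE\bar\pi\psi h>0$.

Take the path of Lemma \ref{lem:path} with $t=0$, $a=0$ and the single triple $(1,1,h)$. Along it $\gamma_s=\bar\gamma$, $\alpha_s=\alpha_0$ and $z_s=0$. The standard DR estimator is consistent under $G_s\in\Ms$. PAD adds $\widehat q^{-1}\Eh\Delta\widehat\psi(Y-\widehat m)$ to it, where $\widehat\psi$ is the fitted augmentation. Under the rank conditions, the coefficients of $\widehat\psi$ are continuous functions of finitely many sample moments \citep[Lemma B1]{lyu2023}. So $\widehat\psi$ has a limit $\psi_s$ under $G_s$, and $\psi_s\to\psi$ uniformly as $s\to0$. Sites with a correct OR contribute nothing to the limit of the added term. The asymptotic bias of PAD is therefore
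\[
\frac{s\,\EE\bar\pi\psi_sh}{q(G_s)}=s\{q^{-1}\EE\bar\pi\psi h+o(1)\}.
\]
This is positive for all small $s>0$, while the observed law of $G_s$ tends to that of $G$ in total variation.
\end{proof}

\end{document}
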